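# Principal Grammars and the Price of Well-founded Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termination proof of Wintner and Francez for parsing with acyclic typed feature structures rests on a bound on the number of pairwise incomparable categories of a string. We bound only the number of most general ones: a grammar is *$K$-principal* if every string has at most $K$ categories that together subsume all its categories. Breadth-first chart parsing with a subsumption check still terminates, and we determine the generative capacity exactly. Over acyclic structures, $K$-principal grammars generate precisely the languages decidable in time bounded by a tower of twos of height $Kn+O(1)$. The exponential in the rank function that proves well-foundedness is therefore paid once for every word and every most general category. When cycles are permitted, $1$-principal grammars generate precisely the recursive languages.

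## 1 Introduction

Wintner and Francez (1999) prove that subsumption of acyclic typed feature structures (TFSs) is well-founded, using a rank function that counts paths and can be exponential in the number of nodes. They conclude that parsing terminates for *weakly off-line parsable* grammars. This paper asks how far that argument can be taken, and whether its exponential is real.

Their proof uses a bound on all the antichains among the categories of a string. We keep the bound for just one antichain, that of the most general categories, and call a grammar $K$-principal if this bound is $K$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. We show that for every $K\ge1$, the languages of $K$-principal grammars over acyclic TFSs are exactly those of
$$\mathcal T_K=\bigcup_{c\ge 0}\mathrm{DTIME}\big(\mathrm{tow}(Kn+c)\big).$$
The upper bound comes from counting paths. The lower bound shows that this count cannot be improved: there is a fixed grammar in which every string that has a category has a single most general one, and yet no recognizer runs in elementary time. If cycles are permitted, recognition remains decidable, but every recursive language is generated already with $K=1$. For principal grammars, then, what acyclicity provides is the complexity bound.

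Section 2 fixes the formalism. Section 3 introduces principality, relates it to earlier constraints and proves the upper bounds. Section 4 recalls how unification simulates a machine. The matching lower bounds are given in section 5 for acyclic structures and in section 6 for cyclic ones.

## 2 Grammars and categories

We use TFSs, multi-rooted structures (MRSs), subsumption and unification as in Carpenter (1992) and Wintner and Francez (1999). $A\sqsubseteq B$ means that $A$ is at least as general as $B$, and alphabetic variants are identified. $\Pi(A)$ is the set of paths of $A$, and $|A|$ is its number of nodes. If $A\sqsubseteq B$ then $\Pi(A)\subseteq\Pi(B)$. Well-typedness is not assumed.

A grammar consists of finite sets of features, types and words, a TFS $Cat(a)$ for every word $a$, a finite set of rules, and a start symbol $A_s$. A rule is an MRS $H\to B_1\cdots B_r$ with $r\ge0$. Unification fails if it produces the inconsistent type $\top$. In the **acyclic setting** all structures are acyclic, and unification also fails if it produces a cycle. In the **cyclic setting** cycles are permitted.

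**Definition 2.1 (Categories)** Let $\rho$ be a rule $H\to B_1\cdots B_r$. To apply $\rho$ to $A_1,\dots,A_r$, take disjoint copies of these TFSs and unify each $B_i$ with $A_i$. If this succeeds, $\rho(A_1,\dots,A_r)$ is the TFS then rooted at $H$. The **categories** of strings are defined inductively:

- $Cat(a)$ is a category of the word $a$;
- if $A_i$ is a category of $v_i$ for every $i$, then $\rho(A_1,\dots,A_r)$, when defined, is a category of $v_1\cdots v_r$.

The **height** of a category of $v$ is the least height of a tree of rule applications that produces it for $v$. The language $L(G)$ consists of the strings that have a category that unifies with $A_s$.

This is the usual bottom-up description of the language. Categories are the heads of the complete items of a chart parser.

**Lemma 2.2** *Suppose $A_i\sqsubseteq A_i'$ for all $i$. If $\rho(A'_1,\dots,A'_r)$ is defined, then $\rho(A_1,\dots,A_r)$ is defined and subsumes it. If $A\sqsubseteq A'$ and $A'$ unifies with $A_s$, so does $A$.*

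**Proof:** Unification computes a least upper bound, and a subsumption morphism maps every cycle to a cycle. □

**Definition 2.3 (Tables)** Let $W$ be a set of strings closed under taking substrings. A **table** for $W$ assigns a set of TFSs, called entries, to every string of $W$. It is **closed** if:

- for every word $a\in W$, some entry of $a$ subsumes $Cat(a)$;
- whenever $v_1\cdots v_r\in W$ and a rule applies to entries of $v_1,\dots,v_r$, some entry of $v_1\cdots v_r$ subsumes the result.

**Lemma 2.4** *In a closed table, every category of a string $v\in W$ is subsumed by an entry of $v$.*

**Proof:** By induction on height, using lemma 2.2. □

## 3 Principality

Recognition is undecidable for unrestricted unification grammars (Johnson, 1988). Off-line parsability goes back to Kaplan and Bresnan (1982). It was freed from the context-free backbone by Haas (1989) and Shieber (1992), and its variants are compared by Jaeger, Francez and Wintner (2005). The complexity results that we know of concern constraints on the size of derivations. Berwick (1982) proves NP-hardness for LFG. Torenvliet and Trautwein (1995) obtain exactly NP and NE by bounding derivation length polynomially and exponentially. The constraint below does not mention the size of derivations. Its name is borrowed from principal types.

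**Definition 3.1 (Principality)** A grammar is **$K$-principal** if every string $w$ has a set of at most $K$ categories such that each category of $w$ is subsumed by one of them.

A least such set consists of the $\sqsubseteq$-minimal categories of $w$. We call it the **basis** of $w$.

The termination proof of Wintner and Francez (1999) uses a function $F$, of finite range, that takes different values on any two incomparable structures deriving the same substring. This is how Wintner and Francez (1995, definition 4.23) state the constraint. The later definition adds the premise that one of the two structures derives the other, but the proof applies it without this premise. The following lemma concerns the form used in the proof.

**Lemma 3.2** *In the acyclic setting, suppose that $F$ takes at most $K$ values and separates any two incomparable categories of the same string. Then the grammar is $K$-principal.*

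**Proof:** By well-foundedness, every category of $w$ is subsumed by a minimal one. The minimal ones are pairwise incomparable, so there are at most $K$ of them. □

The *breadth-first parser* stores the lexical categories in round $0$. In each later round it applies all the rules to the categories stored for adjacent substrings of the input. It stores each result that is not subsumed by a category already stored for the same substring, and it stops when a round stores nothing.

**Theorem 3.3** *In either setting, if $G$ is $K$-principal then the breadth-first parser terminates on every input, and $L(G)$ is recursive.*

**Proof:** By lemma 2.2 and induction, after round $h$ every category of height at most $h$ of a substring is subsumed by a stored category. Let $h$ bound the heights of the basis elements of all the substrings of the input $w$. Then round $h+1$ stores nothing. When the parser stops, its chart is a closed table whose entries are categories. By lemmas 2.2 and 2.4, $w\in L(G)$ iff an entry of $w$ unifies with $A_s$. □

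Unlike the theorem of Wintner and Francez, this one is stated for a particular order of processing. Its proof also gives no time bound. To obtain one, we show that acyclicity bounds the size of the basis elements, however long their derivations are.

**Lemma 3.4** *Let $G$ be $K$-principal in the acyclic setting. There is a constant $c$ such that the basis elements of any string of length $n$ have at most $\mathrm{tow}(Kn+c)$ nodes.*

**Proof:** Choose $C\ge1$ such that lexical categories have at most $C$ nodes, and such that a rule applied to TFSs of at most $s\geq1$ nodes yields at most $Cs$ nodes. An acyclic TFS with $N$ nodes has at most $(f+1)^N$ paths, where $f$ is the number of features. Choose an integer $D\ge1$ with $2^D\ge(f+1)^C$. Then
$$M\sqsubseteq A\ \text{ and }\ |A|\le Cs\quad\text{imply}\quad |M|\le|\Pi(M)|\le|\Pi(A)|\le 2^{Ds}.\tag{1}$$
Let $s_0=1$ and $s_{h+1}=2^{Ds_h}$. We show by induction on $n=|w|$ that the basis of $w$ can be listed as $M_1,M_2,\dots$ with $|M_r|\le s_{Kn+r}$. The induction hypothesis bounds the basis elements of shorter strings by $s_{Kn}$.

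Suppose that $M_1,\dots,M_r$ have been listed, $r\ge0$, and that they do not exhaust the basis. Among the categories of $w$ that none of them subsumes, take one, $A$, of least height. If $A$ is lexical, let $A'=A$. Otherwise $A$ results from applying a rule to categories of smaller height. Each of these is either a category of $w$, and hence subsumed by one of $M_1,\dots,M_r$, or is subsumed by a basis element of a shorter string. Apply the rule to these more general categories instead, and call the result $A'$.

In both cases $A'$ is a category of $w$, $A'\sqsubseteq A$, and $|A'|\le Cs_{Kn+r}$. Let $M_{r+1}$ be a basis element that subsumes $A'$. It subsumes $A$, so it is new. By (1), $|M_{r+1}|\le s_{Kn+r+1}$.

Finally, choose $c_0$ with $2D\le\mathrm{tow}(c_0)$. Since $2Ds_{h+1}\le2^{2Ds_h}$, induction gives $2Ds_h\le\mathrm{tow}(h+c_0)$. Take $c=K+c_0$. □

**Theorem 3.5** *If $G$ is $K$-principal in the acyclic setting, then $L(G)\in\mathcal T_K$.*

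**Proof:** Given $w$ of length $n$, let $s=\mathrm{tow}(Kn+c)$ as in lemma 3.4. Enumerate all the tables for the substrings of $w$ in which each string has at most $K$ entries, each acyclic and with at most $s$ nodes. Accept iff every closed one has an entry of $w$ that unifies with $A_s$.

If $w\in L(G)$, the algorithm accepts by lemmas 2.4 and 2.2. Conversely, the table of bases is closed and is enumerated. Hence, if the algorithm accepts, some category of $w$ unifies with $A_s$.

Since $n\le s$, there are $2^{s^{O(1)}}$ tables, and each is checked in time $s^{O(1)}$. The total is at most $\mathrm{tow}(Kn+c')$ for a constant $c'$. □

## 4 Computing by unification

This section collects the devices common to the two lower bounds.

We write TFSs as terms. The term $\mathsf f(t_1,\dots,t_r)$ denotes a node of type $\mathsf f$ with arcs labeled $1,\dots,r$. A variable denotes a node of type $\bot$ with no arcs, and all its occurrences in a TFS or a rule denote the same node. Each $\_$ is a new variable. Other occurrences of subterms denote distinct nodes, unless they are said to coincide.

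Tuples $\langle t_1,\dots,t_r\rangle$ use one constructor for each $r$. Lists $[t_1,\dots,t_r\mid t]$ are written as in Prolog. The equations of a unification may be solved in any order, and it succeeds without cycles exactly when they have a solution in finite terms.

**Short strings.** Let $L$ be the language to be generated. $Cat(a)$ is a single node of a new type $a$. If the empty string is in $L$, there is a rule with an empty body whose head is a single node of a new type $\epsilon$.

The root of the start symbol has type $\mathsf{sign}$. The consistent proper subtypes of $\mathsf{sign}$ are $\epsilon$, the words that belong to $L$, and one further type named in each construction. All other types, apart from $\bot$ and $\top$, are incomparable. No other rule will produce a category for a string of length less than $2$. Such a string therefore has at most one category, and it is generated iff it is in $L$.

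**Machines.** We use deterministic two-stack machines, which simulate Turing machines with polynomial slowdown. A set $\Gamma=\{1,\dots,g\}$ contains the states, the stack symbols, the words and a bottom marker $\#$. A configuration is a triple $(q,\alpha,\beta)$ with $q\in\Gamma$ and $\alpha,\beta\in\Gamma^+$. The transition function is total, and $\delta(q,a,b)=(q',\alpha',\beta')$ takes $(q,a\alpha,b\beta)$ to $(q',\alpha'\alpha,\beta'\beta)$.

The initial configuration on $w$ is $\kappa(w)=(q_0,w\#,\#)$, and runs from it never empty a stack. There are two final states, $acc$ and $rej$, for which $\delta(q,a,b)=(q,a,b)$.

**Codes.** Finite values are represented by selectors, a device taken from the lower bounds for type inference of Mairson (1990) and Henglein and Mairson (1994). Let
$$\ulcorner a\urcorner=\mathsf{sel}(\xi_1,\dots,\xi_g,\xi_a),$$
with new variables at every occurrence. Unifying $\ulcorner a\urcorner$ with $\mathsf{sel}(t_1,\dots,t_g,t)$ binds these variables and unifies $t$ with $t_a$. For $\alpha=a_1\cdots a_r$, write $\alpha\cdot t$ for $[\ulcorner a_1\urcorner,\dots,\ulcorner a_r\urcorner\mid t]$. A configuration is coded as
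$$\ulcorner(q,\alpha,\beta)\urcorner=\mathsf{cf}(\ulcorner q\urcorner,\ \alpha\cdot\mathsf{nil},\ \beta\cdot\mathsf{nil}).$$
Let $Acc=\mathsf{sel}(t_1,\dots,t_g,\mathsf{yes})$, where $t_{acc}=\mathsf{yes}$ and the other $t_i$ are $\mathsf{no}$. It unifies with $\ulcorner q\urcorner$ iff $q=acc$.

Given terms $E_{qab}$ ($q,a,b\in\Gamma$) and a term $o$, none of which contains the variables $y,z$, define
$$\begin{aligned}Case(E,o)&=\mathsf{cf}(S,[y\mid y'],[z\mid z']), & S&=\mathsf{sel}(S_1,\dots,S_g,y),\\ S_q&=\mathsf{sel}(S_{q1},\dots,S_{qg},z), & S_{qa}&=\mathsf{sel}(E_{qa1},\dots,E_{qag},o).\end{aligned}$$

**Lemma 4.1** *Unifying $Case(E,o)$ with a disjoint copy of $\ulcorner(q,a\alpha,b\beta)\urcorner$ amounts to the equations $y'=\alpha\cdot\mathsf{nil}$, $z'=\beta\cdot\mathsf{nil}$ and $o=E_{qab}$. The remaining equations only bind $y$, $z$ and the variables of the codes of $q,a,b$, and they create no cycle.*

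**Proof:** The two lists give the values of $y'$ and $z'$, and give $y=\ulcorner a\urcorner$ and $z=\ulcorner b\urcorner$. Now $S=\ulcorner q\urcorner$ gives $y=S_q$. Next $S_q=\ulcorner a\urcorner$ gives $z=S_{qa}$, and $S_{qa}=\ulcorner b\urcorner$ gives $o=E_{qab}$. The nodes $S$, the $S_i$ and the $S_{ij}$ form three layers above the $E_{ijk}$ and $o$, and all their arcs still lead to lower layers. □

For $\delta(q,a,b)=(q',\alpha',\beta')$, let
$$N_{qab}=\mathsf{cf}(\ulcorner q'\urcorner,\ \alpha'\cdot y',\ \beta'\cdot z').$$
With the values of $y',z'$ given by the lemma, $N_{qab}$ is exactly the code of the next configuration. Thus $Case(N,o)$, with $o$ a variable, performs one step of the machine and leaves the result in $o$.

## 5 Acyclic structures

We now construct a $K$-principal grammar for a given $L\in\mathcal T_K$. Fix $c$ and a machine for $L$ that reaches a final state within $\mathrm{tow}(Kn+c)$ steps.

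The idea is the following. A binary tree of depth $m$ in which each level is a single node has $m+1$ nodes but $2^m$ leaf positions. Unit rules remove its reentrancies gradually and never change its set of paths, so that all their results are subsumed by the fully unshared tree. The $2^m$ leaves of that tree are then joined, by one unification, into a shared tree of depth $2^m$, and the process starts again. The difficulty is that a rule sees only a bounded part of a category, whereas unsharing a leaf requires rebuilding a whole branch. We keep a list of $m$ spare parts for this purpose.

**Definition 5.1 (Cells)** A **cell** is a copy, with its own variables, of the pair $(I,O)$, where
$$\begin{aligned}I&=\langle Case(N,o),\ p,\ p',\ [p\mid l],\ [p'\mid l'],\ \mathsf n(u,e),\ \mathsf n(e,v),\ \mathsf n(u',e'),\ \mathsf n(e',v')\rangle,\\ O&=\langle o,\ p,\ p',\ l,\ l',\ u,\ v,\ u',\ v'\rangle.\end{aligned}$$
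To **link** cells $(I_1,O_1),\dots,(I_m,O_m)$ is to unify $O_r$ with $I_{r+1}$ for all $r<m$.

**Lemma 5.2** *Link $m$ disjoint cells, and unify the first component of $I_1$ with the code of an initial configuration $\kappa$. This succeeds without cycles, and gives*
$$\begin{aligned}I_1&=\langle\ \cdots,\ p,\ p',\ [p,\dots,p\mid l],\ [p',\dots,p'\mid l'],\ U,\ V,\ U',\ V'\rangle,\\ O_m&=\langle\ulcorner\kappa_m\urcorner,\ p,\ p',\ l,\ l',\ u,\ v,\ u',\ v'\rangle.\end{aligned}$$
*Here $\kappa_m$ is the configuration $m$ steps after $\kappa$, both lists have $m$ elements, and $U=U_0$, $V=V_0$, where*
$$U_d=\mathsf n(U_{d+1},e_{d+1}),\quad V_d=\mathsf n(e_{d+1},V_{d+1})\quad(d<m),\qquad U_m=u,\quad V_m=v.$$
*$U'$ and $V'$ are the same with primed variables.*

*If instead the first two cells coincide, linking fails.*

**Proof:** By induction on $m$. The first component is handled by lemma 4.1. In the other components, linking binds the distinct variables of $O_r$ to the corresponding components of $I_{r+1}$. If the first two cells coincide, linking requires $l=[p\mid l]$, which is a cycle. □

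We number the leaves of a tree as in the flexible arrays of Braun and Rem (1983). A **tree of depth $m$** has positions $(d,r)$, for $0\le d\le m$ and $1\le r\le2^d$. For $d<m$, position $(d,r)$ holds a node of type $\mathsf n$ whose children are at $(d+1,r)$ and $(d+1,r+2^d)$. The $r$-th leaf is at $(m,r)$. Different positions may hold the same node.

**Lemma 5.3** *Let $U,V$ be as in lemma 5.2.*

1. *Unifying $U$ with a disjoint tree $T$ of depth $m$ leaves $T$ unchanged and binds $u$ to its first leaf. It makes $V$ a tree of depth $m$ that holds, at $(d,r)$ for $r<2^d$, the node that $T$ holds at $(d,r+1)$, and that holds $V_d$ at $(d,2^d)$.*
2. *Unifying $U$ with $V$ yields a tree of depth $m$ with a single node at each depth, whose leaf is $v$.*

**Proof:** (1) $U$ has no reentrancies and $U\sqsubseteq T$, so $T$ is unchanged. $U_d$ meets position $(d,1)$, and so $e_{d+1}$ meets position $(d+1,2^d+1)$. We check that the new assignment of nodes to positions respects children. For $r<2^d$, the children of the old $(d,r+1)$ are the old $(d+1,r+1)$ and $(d+1,r+1+2^d)$. These are the new $(d+1,r)$ and $(d+1,r+2^d)$. The children of $V_d$ are $e_{d+1}$ and $V_{d+1}$, which are the new $(d+1,2^d)$ and $(d+1,2^{d+1})$.

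(2) The equation $U_d=V_d$ gives $U_{d+1}=e_{d+1}=V_{d+1}$. □

In case (1), then, every level loses its first node and gains a new last node.

**Definition 5.4** For a string $w$ and for $1\le k\le K$, $m\ge2$, $0\le i<m$ and $0\le j<2^m$, let
$$X^w_k(m,i,j)=\mathsf{st}_k\big(w\#\cdot\mathsf{nil},\ [I_1,\dots,I_m\mid h],\ h,\ [O_1,\dots,O_m\mid h'],\ h',\ T,\ T'\big),$$
where:

- the pairs $(I_r,O_r)$ are cells, the *list cells*, and the first $m-i$ of them coincide;
- $T$ and $T'$ are trees of depth $m$ whose $r$-th leaves are the $I$ and the $O$ of a cell, the $r$-th *tree cell*, and the first $2^m-j$ tree cells coincide;
- in each tree, at each depth $d<m$, the first $2^d-j$ positions (if any) hold the same node;
- there is no other sharing.

The third condition is consistent: if $r\le2^d-j$, both children of $(d,r)$ are among the first $2^{d+1}-j$ positions of their level. Increasing $i$ or $j$ removes reentrancies and changes nothing else. Hence
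$$X^w_k(m,i,j)\sqsubseteq X^w_k(m,i',j')\quad\text{iff}\quad i\ge i'\text{ and }j\ge j'.\tag{2}$$

**The grammar.** Let $m_r=\mathrm{tow}(c+K+r)$, so that $m_{r+1}=2^{m_r}$. In each rule, $(I,O)$ and $(I^\circ,O^\circ)$ stand for two disjoint cells, and each occurrence of $\kappa^\circ$ stands for a new copy of $\ulcorner\kappa(\epsilon)\urcorner$. We use three abbreviations. The variable $r$ is local to the first, and $t,t'$ are local to the second.
$$\begin{aligned}Link_k(\omega;Y,Z;t,t')&=\mathsf{st}_k(\omega,\ [Y\mid r],\ [Z\mid\_],\ r,\ \_,\ t,\ t'),\\ Link^*_k(\omega;Y,Z)&=Link_k\big(\omega;\ \langle\kappa^\circ,\_,\_,\_,\_,t,t',\_,\_\rangle,\ \langle\_,\_,\_,\_,\_,Y,Z,\_,\_\rangle;\ t,t'\big),\\ B_k&=Link^*_k\big(\omega;\ \langle\kappa^\circ,I^\circ,O^\circ,x,x',t_1,t_1,t_1',t_1'\rangle,\ \langle\_,\_,\_,h,h',\_,I,\_,O\rangle\big).\end{aligned}$$
For all $k$ and all words $a,b$, the rules are:
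$$\begin{aligned}
\textit{Shift}_k:\quad&\mathsf{st}_k(\omega,x,h,x',h',t,t')\to\mathsf{st}_k(\omega,[\_\mid x],[I\mid h],[\_\mid x'],[O\mid h'],t,t')\\
\textit{Turn}_k:\quad&\mathsf{st}_k(\omega,x,h,x',h',t_1,t_1')\to\\&\qquad Link_k\big(\omega;\ \langle\kappa^\circ,I^\circ,O^\circ,x,x',t,t_1,t',t_1'\rangle,\ \langle\_,\_,\_,h,h',\_,I,\_,O\rangle;\ t,t'\big)\\
\textit{Grow}_k:\quad&\mathsf{st}_{k+1}(\omega,x,h,x',h',t_1,t_1')\to B_k\qquad(k<K)\\
\textit{Read}_a:\quad&\mathsf{st}_1(a\cdot\omega,x,h,x',h',t_1,t_1')\to a\ \ B_K\\
\textit{Base}_{ab}:\quad&X_1^{ab}(m_0,0,0)\to a\ \ b
\end{aligned}$$
The start symbol is
$$Link^*_K\big(\omega;\ \langle\mathsf{cf}(\ulcorner q_0\urcorner,\omega,\#\cdot\mathsf{nil}),\_,\dots,\_\rangle,\ \langle\mathsf{cf}(Acc,\_,\_),\_,\dots,\_\rangle\big),$$
with the type of its root changed to $\mathsf{sign}$. The further subtype of $\mathsf{sign}$ is $\mathsf{st}_K$.

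**Lemma 5.5** *Let $X=X_k^w(m,i,j)$.*

1. *$\textit{Shift}_k$ maps $X$ to $X_k^w(m,\min(i+1,m-1),j)$.*
2. *$\textit{Turn}_k$ applies to $X$ iff $i=m-1$. It then yields $X_k^w(m,0,\min(j+1,2^m-1))$.*
3. *$B_k$ unifies with $X$ iff $i=m-1$ and $j=2^m-1$. In that case $\textit{Grow}_k$ yields $X^w_{k+1}(2^m,0,0)$ if $k<K$, and $\textit{Read}_a$ yields $X_1^{aw}(2^m,0,0)$ if $k=K$.*
4. *$A_s$ unifies with $X$ iff $k=K$, $i=m-1$, $j=2^m-1$, and the machine is in state $acc$ after $2^m$ steps on $w$.*

**Proof:** (1) The rule drops the first list cell and appends a new one at the open ends of the two lists.

(2) Unifying $X$ with $Link_k(\omega;Y,Z;t,t')$ sets $t=T$ and $t'=T'$, and imposes
$$[I_1,\dots,I_m,Z\mid\_]=[Y,O_1,\dots,O_m\mid\_].$$
It thus links the list cells, with $Y=I_1$ and $Z=O_m$. If $i<m-1$, the first two list cells coincide and the unification fails. If $i=m-1$, they are all disjoint and lemma 5.2 applies.

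In $\textit{Turn}_k$, the remaining equations are as follows. First, $p=I^\circ$, $p'=O^\circ$, $l=h$ and $l'=h'$. So $x$ and $x'$ are lists of length $m$, ending in $h$ and $h'$, whose cells all coincide. Second, $U=T$, $V=t_1$ and $v=I$, and likewise $U'=T'$, $V'=t_1'$ and $v'=O$. By lemma 5.3(1), in $t_1$ and $t_1'$ every level of $T$ and $T'$ has lost its first node and gained a new last one. The new leaves form the cell $(I,O)$. This is the stated result.

(3) Unifying $X$ with $Link_k^*(\omega;Y,Z)$ again links the list cells, and so requires $i=m-1$. It then imposes $U=T$, $u=Y$, $v=Z$ and $V=T'$. By lemma 5.3(1), $Y$ is the first leaf of $T$, and the leaves of $V$ are the other leaves of $T$ followed by $Z$. The equation $V=T'$ therefore links the $2^m$ *tree* cells, with $Y$ the first $I$ and $Z$ the last $O$.

If $j<2^m-1$, the first two tree cells coincide and this fails. If $j=2^m-1$, the tree cells are disjoint and no inner node is shared. Nothing else is then imposed on the cells, and lemma 5.2 applies to them with $2^m$ in place of $m$.

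In $B_k$, the lists $x,x'$ now get length $2^m$, and all their cells coincide with $(I^\circ,O^\circ)$. Moreover, the new $U$ and $V$ are both equated with $t_1$, and $v=I$. By lemma 5.3(2), $t_1$ is a tree of depth $2^m$ with one node at each depth and leaf $I$. Likewise $t_1'$ is such a tree with leaf $O$. These are the stated results.

(4) The root types force $k=K$. As in (3), the unification requires $i=m-1$ and $j=2^m-1$, and links the tree cells. This time the first cell receives $\ulcorner\kappa(w)\urcorner$. By lemma 5.2, what remains is to unify $Acc$ with the code of the state reached after $2^m$ steps. □

**Theorem 5.6** *For every $K\ge1$, the $K$-principal grammars of the acyclic setting generate exactly the languages of $\mathcal T_K$.*

**Proof:** One inclusion is theorem 3.5. For the other, consider the grammar above and a string $w$ of length $n\ge2$. By lemma 5.5 and induction on $n$ and $k$, the categories of $w$ are exactly the structures
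$$X_k^w(m,i,j)\qquad\text{with } 1\le k\le K,\quad m=m_{K(n-2)+k-1},\quad 0\le i<m,\quad 0\le j<2^m.$$
Indeed, for each $k$, the rules *Base*, *Read* and *Grow* contribute only the structure with $i=j=0$. The rules *Shift* and *Turn* do not lead out of the family. They reach every pair $(i,j)$: repeat $j$ times a block of $m-1$ shifts and a turn, and then shift $i$ times.

By (2), the $K$ categories with $i=m-1$ and $j=2^m-1$ subsume all the others. So the grammar is $K$-principal. For $k=K$ we have $2^m=m_{K(n-1)}=\mathrm{tow}(Kn+c)$. By lemma 5.5(4), $w$ is generated iff $w\in L$. □

**Corollary 5.7** *In the acyclic setting, for every $K\ge1$ there is a $K$-principal grammar whose language is not decidable in time $O(\mathrm{tow}(Kn-1))$. For $K=1$ this language is not elementary. For $K\geq 2$ it has no $(K-1)$-principal grammar.*

**Proof:** By the time hierarchy theorem (Hartmanis and Stearns, 1965), some language is decidable in time $\mathrm{tow}(Kn)$ but not in time $O(\mathrm{tow}(Kn-1))$. Apply theorem 5.6 to $K$ and, if $K\ge2$, to $K-1$. □

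Two properties of the construction deserve notice. First, $X^w_k(m,0,0)$ has $O(m)$ nodes, and every derivation of the basis element below it passes through all of
$$X_k^w(m,0,0)\sqsupset X_k^w(m,0,1)\sqsupset\dots\sqsupset X_k^w(m,0,2^m-1).$$
So exponentially long descents, which the rank function allows, are forced by a fixed grammar.

Second, the $m$ categories $X_k^w(m,m-1-j,j)$, for $0\le j<m$, are pairwise incomparable by (2) and lie on a single derivation. As $m$ is unbounded, the grammar is not weakly off-line parsable, with or without the additional premise. Nevertheless, by (2), its categories for a given string and root type form merely a product of two finite chains.

## 6 Cyclic structures

Inequality (1) is useless for a cyclic structure, which has infinitely many paths. A list that is its own tail is subsumed by arbitrarily long lists. We use this to let the running time of a machine determine the size of the most general category.

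**Theorem 6.1** *For every $K\ge1$, the $K$-principal grammars of the cyclic setting generate exactly the recursive languages.*

**Proof:** By theorem 3.3, it suffices to construct a $1$-principal grammar for a given recursive language $L$. Take a machine that decides $L$ and has $w\#$ on its first stack again when it enters a final state. Let $\tau=\tau(w)$ be the number of configurations of its run on $w$, up to and including the first final one.

*Cells.* We use different cells, which count the steps and report the count through a variable $r$. Let
$$R_{qab}=\langle N_{qab},p,p',[p\mid l],[p'\mid l']\rangle,\qquad E_{qab}=\begin{cases}\langle\langle R_{qab},r\rangle,\ r\rangle&\text{if $q$ is not final,}\\ \langle\_,\ R_{qab}\rangle&\text{if $q$ is final.}\end{cases}$$
A cell is now a copy of
$$I=\big\langle\langle Case(E,\langle o,r\rangle),p,p',l,l'\rangle,\ r\big\rangle,\qquad O=o.$$
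By lemma 4.1, a cell that receives a non-final configuration sets $o=\langle R_{qab},r\rangle$. A cell that receives a final one sets $r=R_{qab}$ and leaves $o$ unconstrained.

Link $\tau$ disjoint cells and unify $I_1$ with $\langle\langle\ulcorner\kappa(w)\urcorner,p,p',l,l'\rangle,r\rangle$. By induction along the run, this succeeds and gives
$$r=\big\langle\ulcorner(q,w\#,\beta)\urcorner,\ p,\ p',\ [p,\dots,p\mid l],\ [p',\dots,p'\mid l']\big\rangle.\tag{3}$$
Here $(q,w\#,\beta)$ is the final configuration and both lists have $\tau$ elements. $O_\tau$ remains a variable that does not occur in (3).

*The grammar.* A category has the form $\mathsf{st}(\omega,x,x',f,h,f',h')$. We call $x,x'$ its *stack*, and we call $f,f'$, with their ends $h,h'$, its *queue*. Let
$$Z(\omega)=\mathsf{st}(\omega,x,x',f,f,f',f'),$$
where $x=[I\mid x]$, $x'=[O\mid x']$, $f=[I^\circ\mid f]$ and $f'=[O^\circ\mid f']$ are cyclic lists over two disjoint cells. The rules are:
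$$\begin{aligned}
\textit{Push}:\quad&\mathsf{st}(\omega,[I\mid x],[O\mid x'],f,h,f',h')\to\mathsf{st}(\omega,x,x',f,h,f',h')\\
\textit{Shift}:\quad&\mathsf{st}(\omega,x,x',f,h,f',h')\to\mathsf{st}(\omega,x,x',[\_\mid f],[I\mid h],[\_\mid f'],[O\mid h'])\\
\textit{Run}:\quad&\mathsf{st}(\omega',f,f',f_1,h,f_1',h')\to\mathsf{st}(\omega,[Y\mid x],x,f,\_,f',\_)\\
\textit{Read}_a:\quad&Z(a\cdot\omega)\to a\ \ \mathsf{st}(\omega,\_,\_,\_,\_,\_,\_)\\
\textit{Base}_{ab}:\quad&Z(ab\#\cdot\mathsf{nil})\to a\ \ b
\end{aligned}$$
where
$$Y=\big\langle\langle\mathsf{cf}(\ulcorner q_0\urcorner,\omega,\#\cdot\mathsf{nil}),I^\circ,O^\circ,h,h'\rangle,\ \langle\mathsf{cf}(\_,\omega',\_),\_,\_,f_1,f_1'\rangle\big\rangle.$$
The start symbol is the body of *Run*, with root type $\mathsf{sign}$ and with $\mathsf{cf}(Acc,\_,\_)$ in place of $\mathsf{cf}(\_,\omega',\_)$. The further subtype of $\mathsf{sign}$ is $\mathsf{st}$.

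For $|w|\ge2$, let
$$P_w=\mathsf{st}\big(w\#\cdot\mathsf{nil},\ [I_1,\dots,I_\tau\mid\_],\ [O_1,\dots,O_\tau\mid\_],\ [I'_1,\dots,I'_\tau\mid h],\ h,\ [O'_1,\dots,O'_\tau\mid h'],\ h'\big),$$
where the $2\tau$ cells are disjoint. Let $P_w^\circ$ be the same structure, except that all the queue cells coincide. Then $P_w\sqsubseteq P_w^\circ$.

*$P_w$ subsumes every category of $w$.* Consider the table whose only entry for $w$ is $P_w$ when $|w|\ge2$, and whose entries for shorter strings are their categories. We check that it is closed.

- *Base* and *Read* yield $Z(w\#\cdot\mathsf{nil})$. $P_w$ subsumes this structure, by the morphism that winds each list of cells around the corresponding loop.
- *Push* maps $P_w$ to a structure with $\tau+1$ disjoint stack cells, which $P_w$ subsumes.
- *Shift* maps $P_w$ to itself.
- *Run* links the $\tau$ stack cells of $P_w$. By (3), it obtains a new copy of the input and a new queue of $\tau$ coinciding cells, and it moves the old queue to the stack. The result is $P_w^\circ$.

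The claim follows by lemma 2.4.

*$P_w$ is a category of $w$.* By induction on $|w|$, $Z(w\#\cdot\mathsf{nil})$ is a category of $w$. Suppose that a category of $w$ has the input code $w\#\cdot\mathsf{nil}$, and that its stack is a pair of cyclic lists over one cell $(I,O)$, disjoint from the rest. Apply *Push* $\tau$ times and then *Run*. The $\tau$ new cells are linked as in (3). Beyond them, the two cyclic lists are unified, which only binds the variables $O_\tau$ and $O$ to $I$. So *Run* succeeds. Its result has the input code, the old queue as its stack, and a queue of exactly $\tau$ coinciding cells. Now $\tau$ applications of *Shift* make these cells disjoint.

Apply this sequence of rules to $Z(w\#\cdot\mathsf{nil})$. The result has the queue of $P_w$, and its stack is again a pair of cyclic lists over one cell. Apply the sequence a second time. The result is $P_w$.

Hence the grammar is $1$-principal. By lemma 2.2, $w$ is generated iff $P_w$ unifies with the start symbol. By (3), this holds iff the machine accepts $w$. □

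Like Shieber's constraint, principality is a property of all the derivations of a grammar, and our algorithms assume it rather than test it. We also make no claim about the complexity of grammars that are weakly off-line parsable only with the additional premise mentioned in section 3. For principal grammars, however, the role of acyclicity is settled. With it, recognition costs one exponential for each word and each most general category. Without it, no recursive time bound holds for the class.
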